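# The worst-case critical rate of event-triggered state estimation is 1 − θ for exponentially detectable systems with θ-Hölder outputs on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how many raw measurements an event-triggered sensor must send to a robustly stable remote estimator. We consider exponentially detectable nonlinear systems with compact state and disturbance sets, and we allow the disturbance gain to be nonlinear. If the output map is Hölder continuous with exponent $\theta\in(0,1]$, every transmission rate $r>1-\theta$ suffices, and only the most recent measurement has to be sent. For $\theta<1$, we construct a scalar system without inputs on which every rate $r<1-\theta$ fails, even if the sensor has a finite buffer. For a merely continuous output map, every rate below one can fail. Moreover, for $\theta<1$ and $1-\theta<r<1$, the best error bound available throughout the Hölder class for disturbances of size $v$ has the form $\exp(-(\ln(1/v))^{s})$, with critical exponent $s=1-\ln\theta/\ln(1-r)$. The scheme attaining these limits is an existence result and is not computationally efficient.

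**Index terms.** Event-triggered state estimation, moving horizon estimation, incremental input/output-to-state stability, communication limits.

## I. INTRODUCTION

Optimization-based state estimators, such as moving horizon estimation (MHE), require very little regularity of the model. Continuity and a detectability condition, namely exponential incremental input/output-to-state stability (i-IOSS), suffice for robust global exponential stability (RGES) [16].

When the estimator is located away from the plant, each measurement costs bandwidth and energy. An event-triggering mechanism (ETM) reduces this cost by deciding online which measurements to send. Its decisions are informative in themselves, since the estimator learns both from the event times [6] and from silence [17].

For linear systems, event-triggered observers with a guaranteed inter-event time are available [13]. Limitations are known as well. Under mild assumptions, event-triggered control cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control [2].

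For nonlinear systems, a given robust continuous-time observer can be equipped with an ETM [14], and detectability from irregular samples is studied in [9]. The closest results to ours are the event-triggered MHE (ET-MHE) schemes of Krauss, Lopez and Müller. The scheme in [7] sends a finite sequence of measurements at each event. The scheme in [8] sends only the latest one and is RGES for every continuous, exponentially i-IOSS system. In simulations, increasing its parameter $\alpha$ trades accuracy for fewer events. However, [8] does not bound the number of events. This leaves open what saving can be guaranteed at this level of generality, by that ETM or by any other.

Therefore, we study the smallest achievable fraction of transmitted measurements. For exponentially i-IOSS systems with compact state and disturbance sets, and for sensors that send raw measurements with bounded delay, we prove the following.

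- Under the assumptions of [8], no saving can be guaranteed. There is a scalar system without inputs on which no scheme with rate below one is robustly stable, even with a nonlinear gain (Theorem 2).
- For $\theta$-Hölder output maps, the critical rate in the worst case over the class is exactly $1-\theta$ (Theorems 1 and 2). The Hölder exponent is thus the limiting fraction of measurements that can be withheld.
- For $\theta<1$ and rates between $1-\theta$ and one, we find the critical exponent of the best possible gain (Theorems 1 and 3). In particular, for every $\theta<1$, RGES can require rate one.

Hölder exponents also appear in the analog compression rates of [5]. There they constrain the decoder, and the encoder may process the signal. Here the exponent belongs to the plant, the estimator is unrestricted, and the sensor can only select samples.

Section II fixes the setting. Section III constructs the event-triggered scheme, and Section IV bounds its rate and its error. The lower bounds are proved in Section V and can be read independently of that construction. Section VI discusses time-triggered transmission and the consequences for ET-MHE.

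## II. Preliminaries and Problem Setup

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\#E$ for the cardinality of $E$. States and disturbances are measured in the Euclidean norm $\|\cdot\|$. Outputs, and diameters of sets of outputs, are measured in the maximum norm $|\cdot|$. Entropy $H$ and mutual information $I$ are in bits.

Consider the system

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t) \tag{1}$$

with $x_t\in\mathbb X\subset\mathbb R^{n_x}$, $u_t\in\mathbb U\subseteq\mathbb R^{n_u}$, $w_t\in\mathbb W\subset\mathbb R^{n_w}$ and $y_t\in\mathbb R^p$. Throughout, $\mathbb X$ and $\mathbb W$ are compact, $0\in\mathbb W$, the maps $f$ and $h$ are continuous, and $f$ takes values in $\mathbb X$. The inputs and a prior $\hat x_0\in\mathbb X$ are known on both sides of the channel.

**Assumption 1 (Exponential i-IOSS [8]).** There are matrices $P_1,P_2\succ0$, $Q,R\succeq0$ and a number $\eta\in(0,1)$ such that any two trajectories with the same input satisfy, for all $t\ge0$,

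$$\|x_t-\tilde x_t\|_{P_1}^2\le\eta^t\|x_0-\tilde x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2\big). \tag{2}$$

Here $\|x\|_P^2=x^\top Px$. Taking square roots gives, with $\kappa=\sqrt\eta$ and a constant $C_1$,

$$\|x_t-\tilde x_t\|\le C_1\Big(\kappa^t\|x_0-\tilde x_0\|+\sum_{j=0}^{t-1}\kappa^{t-j-1}\big(\|w_j-\tilde w_j\|+|y_j-\tilde y_j|\big)\Big). \tag{3}$$

**Assumption 2 (Hölder output map).** There are $L>0$ and $\theta\in(0,1]$ such that, for all admissible arguments,

$$|h(x,u,w)-h(\tilde x,u,\tilde w)|\le L\big(\|x-\tilde x\|+\|w-\tilde w\|\big)^\theta .$$

Under Assumption 2, the possible outputs for any fixed input form a set of diameter at most $C_2:=L(\operatorname{diam}\mathbb X+\operatorname{diam}\mathbb W)^\theta$.

**Definition 1 (Scheme and rate).** A scheme with buffer length $d\ge1$ consists of an ETM and an estimator. At each time $t\ge1$, the ETM selects a set $K_t\subseteq\mathbb I_{[\max\{0,t-d\},t-1]}$, using the prior and the past inputs and outputs. It sends the pairs $(j,y_j)$ with $j\in K_t$. The estimator computes $\hat x_t$ from the prior, the past inputs, and all pairs received up to time $t$, including their arrival times. The scheme has *rate at most $r$* if

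$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\#K_t\le r$$

for every prior and every trajectory.

The schemes of [8] have $d=1$. In [7], $d$ is the estimation horizon. Feedback from the estimator is covered as well, because the ETM can reproduce everything the estimator knows.

**Definition 2 (Robust stability).** Let $\hat e_t=x_t-\hat x_t$. A scheme is *robustly stable* if there are $\lambda\in(0,1)$ and a nondecreasing function $\psi$ with $\psi(0)=\lim_{v\downarrow0}\psi(v)=0$ such that

$$\|\hat e_t\|\le\psi(\Delta_t),\qquad \Delta_t:=\lambda^t\|\hat e_0\|+\sum_{j=0}^{t-1}\lambda^{t-j-1}\|w_j\|, \tag{4}$$

for all priors, trajectories and times. It has *gain exponent* $s>0$ if one can take $\psi(v)=\exp(-(\ln(1/v))^s)$ for all sufficiently small $v>0$.

RGES is the case of a linear $\psi$. A linear or power-law gain yields every gain exponent $s<1$.

The *critical rate* of a system is the infimum of the rates of its robustly stable schemes. The critical gain exponent for the Hölder class will turn out to be

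$$\sigma(r,\theta):=1-\frac{\ln\theta}{\ln(1-r)}. \tag{5}$$

## III. Event-Triggered Scheme

Let Assumptions 1 and 2 hold, and fix $r\in(1-\theta,1)$ and $s\in(0,\sigma(r,\theta))$.

Both sides keep track of the output sequences that are compatible with the communication so far. A measurement is sent if it lowers a certain potential of this set by a fixed amount. This principle comes from mistake-bound learning [10], and the geometric weights in the potential resemble those of the tenure game [18]. Since the size of the disturbance is unknown, the scheme moves between modes, much like a zooming quantizer [3].

Choose $\bar s\in(s,\sigma(r,\theta))$. Then $\bar s<1$ and $(1-r)^{1-\bar s}<\theta$, so we can choose

$$\rho\in(1-r,1),\qquad\vartheta\in(0,\theta),\qquad\rho^{1-\bar s}<\vartheta. \tag{6}$$

Put $r_1=r/(r+\rho)<r$ and

$$D_k=\lceil\vartheta^{-k}\rceil,\qquad l(k)=\lceil\bar sk\rceil,\qquad n_k=\Big\lceil\frac{D_k}{\log_2(1/\kappa)}\Big\rceil,\qquad N_k=\Big\lceil\frac{n_k+n_{k+1}+2}{r-r_1}\Big\rceil .$$

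Time is divided into epochs, each with an integer mode $k$. Within an epoch, we count time by $i=0,1,\ldots$ and write $l=l(k)$. An output string is *feasible* if (1) produces it under the inputs of the epoch, from some initial state in $\mathbb X$, with disturbances of norm at most $2^{-D_k}$.

Let $\zeta_0,\zeta_1,\ldots$ be independent and uniform on $[0,1)^p$, and define componentwise

$$q_{j,i}(y)=\lfloor2^{D_j}(y+\zeta_i)\rfloor .$$

Then $q_{j-1,i}(y)$ is a function of $q_{j,i}(y)$. By a *random string* we mean one that takes finitely many values and is independent of the shifts $\zeta_i$. For a random string $Y$, let

$$Z_i^j=\big(q_{j,0}(Y_0),\ldots,q_{j,i-1}(Y_{i-1})\big).$$

All information quantities below are computed for fixed shifts and then averaged over them. The potential of a nonempty set $A$ of feasible strings of length $i$ is

$$\Phi(A)=\sup_Y\sum_{j=l}^k\rho^{j-l}H(Z_i^j), \tag{7}$$

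where $Y$ ranges over the random strings with values in $A$. We set $\Phi(\emptyset)=-\infty$.

Since $H(q_{j,i}(Y_i))\le p\log_2(C_22^{D_j}+2)$, the potential of a nonempty set is finite and nonnegative. It is zero for singletons. The shifts serve only to define $\Phi$, and the scheme itself is deterministic.

The following lemma shows that the past at resolution $j$ almost determines the next output at resolution $j-1$.

**Lemma 1.** There are numbers $\varepsilon_k\to0$ such that, for all sufficiently large $k$, all inputs, all $i\ge n_k$ and every feasible random string $(Y_0,\ldots,Y_i)$,

$$\sum_{j=l+1}^kH\big(q_{j-1,i}(Y_i)\mid Z_i^j\big)\le\varepsilon_k,\qquad \rho^{k-l}H\big(q_{k,i}(Y_i)\big)\le\varepsilon_k .$$

*Proof.* Consider two feasible strings with the same value of $Z_i^j$, where $j\le k$. Their outputs before time $i$ differ by at most $2^{-D_j}$. The disturbances that generate them differ by at most $2\cdot2^{-D_j}$, and $\kappa^i\le2^{-D_j}$. By (3) and Assumption 2, their outputs at time $i$ differ by at most $C_32^{-\theta D_j}$, where $C_3$ depends only on the system.

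Hence, given $Z_i^j$ and the shifts before time $i$, the output $Y_i$ lies in a cube that does not depend on $\zeta_i$. The ratio of its side length to the cell width of $q_{j-1,i}$ is at most

$$C_32^{D_{j-1}-\theta D_j}\le a_j:=2C_3\,2^{-(\theta-\vartheta)\vartheta^{-j}} .$$

For large $k$, we have $a_j\le1$ for all $j>l$. The cube then meets at most $2^p$ cells, and it meets more than one with probability at most $pa_j$. The first expression in the lemma is thus at most $p^2\sum_{j>l(k)}a_j$, which tends to zero.

The second expression is at most

$$\rho^{(1-\bar s)k-1}\,p\log_2(C_22^{D_k}+2)=O\big((\rho^{1-\bar s}/\vartheta)^k\big),$$

which tends to zero by (6). ∎

Fix $k_0\ge1$ such that, for all $k>k_0$, Lemma 1 applies and

$$l(k)<k,\qquad\varepsilon_k\le(r+\rho-1)/6. \tag{8}$$

The first epoch has mode $k_0$. An epoch of mode $k_0$ has no events. It is completed after $N_{k_0}$ steps and is followed by an epoch of mode $k_0+1$.

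For the other modes, let $A[y]$ be the set of feasible strings obtained by appending $y$ to a member of $A$. Given the current set $A_i$, define the *silent set* by $S_i=\emptyset$ for $i<n_k$, and by

$$S_i=\{y\in\mathbb R^p:\ \Phi(A_i[y])>\Phi(A_i)-\rho/2\},\qquad i\ge n_k. \tag{9}$$

> **Algorithm 1: An epoch of mode $k>k_0$**
>
> 1. Set $i=0$, and let $A_0$ contain only the empty string.
> 2. If $y_i\notin S_i$, trigger an event, send $y_i$ and set $O_i=\{y_i\}$. Otherwise, set $O_i=S_i$.
> 3. Set $A_{i+1}=\bigcup_{y\in O_i}A_i[y]$.
> 4. If $A_{i+1}=\emptyset$, the epoch is *aborted*, and the next one has mode $k-1$.
> 5. Otherwise, if $i+1=N_k$, the epoch is *completed*, and the next one has mode $k+1$.
> 6. If the epoch has not ended, increase $i$ by one and return to step 2.

Both sides can follow these steps. As in Definition 1, a selected measurement arrives one step after it is taken.

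We add a start-up rule to obtain the dependence on $\hat e_0$ in (4). Returning to absolute time, let $\mu_t$ be the minimum of $\|\tilde x_0-\hat x_0\|+\sum_{j<t}\|\tilde w_j\|$ over all trajectories that reproduce $y_0,\ldots,y_{t-1}$. This sequence is nondecreasing. Let $t^*$ be the first time at which $\mu_t\ge\kappa^t$, with $t^*=\infty$ if there is none.

For $t<t^*$, the measurement $y_t$ is sent exactly when it differs from the output of the undisturbed trajectory starting at $\hat x_0$. Thus the estimator knows all these measurements and can determine $t^*$. Both sides run the epochs on these measurements without any further communication. From $y_{t^*}$ on, transmissions are made as prescribed by the epochs.

Let $\mathbb Y_t=\{y_t\}$ for $t<t^*$. For $t\ge t^*$, let $\mathbb Y_t=\mathbb R^p$ in mode $k_0$, and otherwise let $\mathbb Y_t$ be the closure of the corresponding set $O_i$. The estimate $\hat x_t$ is the terminal state of a trajectory of (1) that solves

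$$\min\ \ \kappa^t\|\hat x_{0|t}-\hat x_0\|+\sum_{j=0}^{t-1}\kappa^{t-j-1}\|\hat w_{j|t}\|\quad\text{s.t.}\quad\hat y_{j|t}\in\mathbb Y_j,\ \ j\in\mathbb I_{[0,t-1]}. \tag{10}$$

The true trajectory satisfies the constraints, so a minimizer exists by compactness.

The next lemma shows that silence identifies the output accurately and raises the potential only by a limited amount.

**Lemma 2.** In an epoch of mode $k>k_0$, let $i\ge n_k$ and $A_i\ne\emptyset$. Then $\operatorname{diam}S_i\le2^{-D_l}$, and

$$\Phi(A_{i+1})\le\begin{cases}\Phi(A_i)-\rho/2,&y_i\notin S_i,\\ \Phi(A_i)+r/2,&y_i\in S_i.\end{cases}$$

*Proof.* Let $Y_i$ have any finitely supported distribution on $S_i$, and put

$$V_j=H(q_{j,i}(Y_i)),\qquad\Psi=\sum_{j=l}^{k-1}\rho^{j-l}V_j .$$

We first bound $\Psi$. For each possible value $y$ of $Y_i$, choose a random string in $A_i[y]$ for which the sum in (7) exceeds $\Phi(A_i)-\rho/2$. Use its law as the conditional law of $(Y_0,\ldots,Y_i)$ given $Y_i=y$.

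The first $i$ entries of this string take values in $A_i$. Moreover,

$$H(Z_i^j)=H(Z_{i+1}^j\mid Y_i)+I(Z_i^j;Y_i),$$

and for $j>l$,

$$I(Z_i^j;Y_i)\ge V_{j-1}-H\big(q_{j-1,i}(Y_i)\mid Z_i^j\big).$$

Multiplying by $\rho^{j-l}$, summing, and using Lemma 1, we obtain

$$\Phi(A_i)>\Phi(A_i)-\rho/2+\rho\Psi-\rho\varepsilon_k .$$

Consequently, every finitely supported distribution on $S_i$ satisfies

$$\Psi<\tfrac12+\varepsilon_k<1. \tag{11}$$

If two points of $S_i$ had distance at least $2^{-D_l}$, the uniform distribution on them would have $\Psi\ge V_l=1$. This proves the diameter bound.

The inequality for $y_i\notin S_i$ is immediate from (9). Now let $y_i\in S_i$, and take any random string in $A_{i+1}$. Its last entry takes values in $S_i$, so (11) applies to it. We have $H(Z_{i+1}^l)\le H(Z_i^l)+V_l$. For $j>l$, the chain rule and the nesting of the quantizers give

$$H(Z_{i+1}^j)\le H(Z_i^j)+H\big(q_{j-1,i}(Y_i)\mid Z_i^j\big)+V_j-V_{j-1}.$$

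Summation by parts yields

$$V_l+\sum_{j=l+1}^k\rho^{j-l}(V_j-V_{j-1})=(1-\rho)\Psi+\rho^{k-l}V_k .$$

By Lemma 1, (11) and (8), it follows that

$$\sum_{j=l}^k\rho^{j-l}H(Z_{i+1}^j)\le\Phi(A_i)+\frac{1-\rho}{2}+3\varepsilon_k\le\Phi(A_i)+\frac r2 .$$

Taking the supremum concludes the proof. ∎

## IV. Stability Analysis

We now use the changes in the potential to count events, and the diameter bound to control the estimation error.

**Theorem 1 (Robust stability above rate $1-\theta$).** Let $\mathbb X$ and $\mathbb W$ be compact, and let Assumptions 1 and 2 hold. For every $r\in(1-\theta,1)$ and every $s\in(0,\sigma(r,\theta))$, the scheme of Section III has buffer length one and rate at most $r$, and it is robustly stable with gain exponent $s$.

*Proof.* We begin with the rate. If a measurement is sent during start-up, then $\mu_t$ becomes positive and hence $t^*<\infty$. The start-up rule therefore causes only finitely many transmissions, and it suffices to count the events of the epochs.

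In an epoch of mode $k>k_0$ that survives its first $n_k$ steps, $A_{n_k}$ is a singleton and has potential zero. Suppose that $N'$ events and $N''$ silent steps follow, not counting an event that aborts the epoch. The potential is still nonnegative, so Lemma 2 gives $\rho N'\le rN''$. Thus, the first $N$ steps of any epoch of mode $k$ contain at most

$$r_1N+n_k+1$$

events.

The first epoch has the lowest mode and no events. Up to any time, there are therefore at most as many moves from mode $k+1$ to $k$ as from $k$ to $k+1$. Each upward move follows a completed epoch of length $N_k$. We charge to this epoch the overhead $n_{k+1}+1$ of its successor and the overhead $n_k+1$ of at most one epoch entered by a downward move. The charge is at most $(r-r_1)N_k$. Hence the first $T$ steps contain at most $rT$ events.

Next, we prove (4) with $\lambda=\kappa$. The optimal value of (10) is at most $\Delta_t$, so (3) implies

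$$\|\hat e_t\|\le2C_1\Delta_t+C_1\sum_{j=0}^{t-1}\kappa^{t-j-1}\min\{C_2,\operatorname{diam}\mathbb Y_j\}. \tag{12}$$

For $t\le t^*$ the sum vanishes, and the desired bound for small $\Delta_t$ follows from $s<1$.

Let $t>t^*$. Then $\Delta_t\ge\kappa^t\mu_t\ge\kappa^{2t}$. Since $D_k$ grows geometrically, there is a constant $C_4$ with

$$T_k:=n_k+\sum_{j=k_0}^kN_j\le C_4D_k\qquad\text{for all }k>k_0 .$$

Put $\chi=\kappa^{2C_4}/2$. If $\Delta_t$ is sufficiently small, there is a largest $k>k_0$ with $\Delta_t\le\chi^{D_k}$. For this $k$, the bound $\Delta_t\ge\kappa^{2t}$ gives $t\ge T_k$, and

$$\|w_j\|\le\kappa^{-T_k}\Delta_t\le2^{-D_k},\qquad j\in\mathbb I_{[t-T_k,t-1]} .$$

An epoch of mode at most $k$ that starts in this interval cannot be aborted within it, because the true output string remains in the sets $A_i$.

Consider the epoch containing time $t-T_k$. If its mode exceeds $k$, the mode remains at least $k$ up to time $t-1$. Otherwise, the epoch ends within $N_k$ steps, and the mode reaches at least $k$ within $\sum_{j=k_0}^{k-1}N_j$ further steps. In both cases, the mode is at least $k$ throughout $\mathbb I_{[t-n_k,t-1]}$.

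Lemma 2 and (12) now give, for a constant $C_5$,

$$\|\hat e_t\|\le2C_1\Delta_t+\frac{C_1}{1-\kappa}\big(2^{-D_{l(k)}}+C_2\kappa^{n_k}\big)\le C_52^{-D_{l(k)}} .$$

By maximality of $k$, we have $\ln(1/\Delta_t)<D_{k+1}\ln(1/\chi)\le C_6\vartheta^{-k}$ for a constant $C_6$. Therefore,

$$D_{l(k)}\ge\vartheta^{-\bar sk}\ge\big(\ln(1/\Delta_t)/C_6\big)^{\bar s}.$$

Since $\bar s>s$, we obtain $\|\hat e_t\|\le\exp(-(\ln(1/\Delta_t))^s)$ whenever $\Delta_t$ is below a fixed positive threshold. For larger $\Delta_t$, use $\|\hat e_t\|\le\operatorname{diam}\mathbb X$. ∎

The admissible rates and exponents in Theorem 1 depend on the system only through $\theta$. The dimensions, the Hölder constant and the parameters in (2) affect only the constants.

**Remark 1.** Problem (10) is a full information problem, and we have no efficient method for evaluating (7). The role of Theorem 1 is to show that the lower bounds of the next section are sharp.

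## V. Lower Bounds on the Transmission Rate

We construct scalar systems whose digits form a cascade of shift registers. Each register passes a compressed version of its contents to a more significant register, and the output displays what is being passed. The compression ensures that the result remains unknown to anyone who has missed enough outputs. The estimator is thus in the position of the eavesdropper in the wire-tap channel of type II [12].

The required filters are a variant of the parity checks of convolutional codes with maximum distance profile [4]. We include a proof with the parameters needed here. The idea of isolating one term of a determinant by powers of a field generator is taken from [1].

**Lemma 3.** Let $W\ge5$, $c\ge W^8$ and $c'\ge1$ be integers. There are linear maps $F_1,\ldots,F_W:\mathbb F_2^c\to\mathbb F_2^{c'}$ with the following property. If $n\in\mathbb I_{[1,W]}$ and $E\subseteq\mathbb I_{[0,n-1]}$ satisfy

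$$\#(E\cap\mathbb I_{[0,m-1]})\ge\Big(\frac{c'}c+\frac2W\Big)m,\qquad m\in\mathbb I_{[1,n]}, \tag{13}$$

then the map

$$(v_i)_{i\in E}\longmapsto\Big(\sum_{i\in E,\ i<m}F_{m-i}v_i\Big)_{m=1}^n$$

is onto $(\mathbb F_2^{c'})^n$.

*Proof.* We may assume $c'/c+2/W\le1$, since otherwise (13) cannot hold. Let $a=\lfloor c/W\rfloor\ge W^7$ and $b=\lceil c'/a\rceil$. Then

$$\frac bW\le\frac{c'}{c-W}+\frac1W\le\frac{c'}c+\frac2W\le1 .$$

Choose $z\in\mathbb F_{2^a}$ of degree $a$ over $\mathbb F_2$. To define $F_m$, read the first $aW$ input bits as $W$ field elements, and multiply by the $b\times W$ matrix whose $(\nu,\nu')$ entry is $z^{(mW+\nu-\nu')^2}$. Keep $c'$ of the resulting $ab$ bits. It suffices to prove surjectivity before this last truncation.

In the matrix of the full map, label row $(m,\nu)$ by $\tau=mW+\nu$ and column $(i,\nu')$ by $\omega=iW+\nu'$. The entry is $z^{(\tau-\omega)^2}$ if $i<m$, and zero otherwise. Order rows and columns by their labels.

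By (13), at least $bm$ columns have $i<m$, for every $m\le n$. Hence the square submatrix formed by the first $bn$ columns has no zero on its diagonal. By the strict rearrangement inequality, the identity is the unique permutation $\pi$ minimizing $\sum_j(\tau_j-\omega_{\pi(j)})^2$.

The determinant is therefore the value at $z$ of a nonzero polynomial over $\mathbb F_2$. Its degree is at most $bn(2W^2)^2\le4W^6<a$, so it does not vanish at $z$. ∎

Let $\mathcal C\subset[0,1/3]$ be the set of numbers $\sum_{i\ge1}\xi_i4^{-i}$ with digits $\xi_i\in\{0,1\}$. For $x,\tilde x\in\mathcal C$,

$$\begin{aligned}|x-\tilde x|&\ge\tfrac23\,4^{-i}&&\text{if they first differ in digit }i,\\ |x-\tilde x|&\le\tfrac13\,4^{-i}&&\text{if their first }i\text{ digits agree.}\end{aligned} \tag{14}$$

Fix $j_*\ge3$. For $j\ge j_*$, take integers $c_j\ge j^{16}$ and $B_j\ge0$ with $B_j+j^2c_j\le B_{j+1}$. *Register $j$* consists of the $j^2c_j$ digits following position $B_j$. It is divided into consecutive *slots* $1,\ldots,j^2$ of $c_j$ digits each. Write $x[j,m]\in\mathbb F_2^{c_j}$ for the content of slot $m$ of register $j$.

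For $j>j_*$, let $F_m^j$ be the maps of Lemma 3 with $(W,c,c')=(j^2,c_j,c_{j-1})$. Define $g,h:\mathcal C\to\mathcal C$ by

$$g(x)[j,m+1]=x[j,m]\quad(1\le m<j^2),\qquad h(x)[j-1,1]=\sum_{m=1}^{j^2}F_m^j\,x[j,m]\quad(j>j_*),$$

with all other digits equal to zero. After extending $g$ and $h$ as in the next lemma, we obtain the *cascade system*

$$x_{t+1}=g(x_t)+h(x_t)+w_t,\qquad y_t=h(x_t),\qquad\mathbb X=[0,1],\quad\mathbb W=[0,1/3]. \tag{15}$$

**Lemma 4.** The maps $g$ and $h$ extend to continuous maps $[0,1]\to[0,1/3]$ such that (15) satisfies Assumption 1 with $P_1=P_2=1$, $Q=R=4$ and $\eta=1/2$. If

$$B_{j-1}\ge\theta(B_j+j^2c_j)\qquad\text{for all }j>j_*, \tag{16}$$

the extension can be chosen to satisfy Assumption 2 with $L=1$.

*Proof.* Let $x,\tilde x\in\mathcal C$ first differ in digit $i$. Since $g$ only erases digits or moves them to later positions, $g(x)$ and $g(\tilde x)$ share their first $i$ digits. By (14), $|g(x)-g(\tilde x)|\le|x-\tilde x|/2$.

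The map $h$ is continuous, because each digit of $h(x)$ depends on finitely many digits of $x$. Suppose that (16) holds and $h(x)\ne h(\tilde x)$. Let $j$ be the first register beyond $j_*$ in which $x$ and $\tilde x$ differ. Then $i\le B_j+j^2c_j$, and

$$|h(x)-h(\tilde x)|\le\tfrac13\,4^{-B_{j-1}}\le\tfrac13\,4^{-\theta i}\le|x-\tilde x|^\theta .$$

Real-valued Lipschitz and Hölder functions extend with the same constants [11], and continuous functions extend from $\mathcal C$ by Tietze's theorem. Clipping the values to $[0,1/3]$ preserves these properties. Finally,

$$|x_{t+1}-\tilde x_{t+1}|^2\le\tfrac12|x_t-\tilde x_t|^2+4|y_t-\tilde y_t|^2+4|w_t-\tilde w_t|^2,$$

which gives (2) by iteration. ∎

The following proposition shows that a disturbance entering register $k$ causes errors at the scale of register $l$, however far apart these registers are.

**Proposition 1.** Consider a cascade system. Let $d\ge1$, $r\in[0,1)$, $\delta>0$ and $k>l\ge\max\{j_*,(2d+4)/\delta\}$, and suppose that

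$$c_{j-1}/c_j\le1-r-4\delta,\qquad j\in\mathbb I_{[l+1,k]} .$$

Let $x_0=\hat x_0=0$. Let the $w_t$ be independent and uniform on the points of $\mathcal C$ whose digits vanish outside slot 1 of register $k$, so that $0\le w_t\le4^{-B_k}$.

Then, for every scheme with buffer length $d$, the following holds almost surely. If $\limsup_T T^{-1}\sum_{t\le T}\#K_t\le r$, then

$$|\hat e_t|\ge\tfrac13\,4^{-B_{l+1}}$$

on a set of times of lower density at least $\delta/2$.

*Proof.* By induction, all registers beyond $k$ remain zero, and the three summands in (15) occupy disjoint digits. Thus $x_t\in\mathcal C$ for all $t$. Write $v_t^j=x_{t+1}[j,1]$, with $v_t^j=0$ for $t<0$. The vectors $v_t^k$ are independent and uniform, and

$$v_t^{j-1}=\sum_{m=1}^{j^2}F_m^jv_{t-m}^j,\qquad j_*<j\le k. \tag{17}$$

The output $y_t$ encodes exactly the vectors $v_t^j$ with $j<k$.

*Step 1: A fixed set of transmitted measurements.* Fix a set $K$ of nonnegative integers. Put $\beta=1-r-3\delta>0$ and

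$$G(t)=\#(\mathbb I_{[0,t-1]}\setminus K)-\beta t .$$

Call $t$ *good* if $t\ge k^2$ and $G(t)-G(i)\ge\delta(t-i)$ for all $i\in\mathbb I_{[0,t]}$. We claim that, for good $t$, the vector $v_{t-1}^l$ is uniform and independent of

$$\mathcal D_t=\big((y_i)_{i\in K,\ i<t},\ (v_i^l)_{i<t-1}\big).$$

Viewed as digit strings, both are linear functions of the disturbance bits over $\mathbb F_2$. It therefore suffices to find, for each $v\in\mathbb F_2^{c_l}$, disturbance bits for which $\mathcal D_t=0$ and $v_{t-1}^l=v$. Indeed, adding these bits preserves the distribution of the disturbance, fixes $\mathcal D_t$, and translates $v_{t-1}^l$ by $v$.

Call $i<t$ a *start* if $G(i)\le G(i')$ for all $i'\in\mathbb I_{[i,t]}$. Since $t$ is good, $t-1$ is a start and does not belong to $K$.

As $i$ decreases, the minimum of $G$ over $\mathbb I_{[i,t]}$ can decrease only at a start, and then by at most one. Hence $\mathbb I_{[t-m,t-1]}$ contains at least $\delta m$ starts for each $m\le t$. For $j\in\mathbb I_{[l,k]}$ we have $\delta j^2\ge j-l+1$. We can thus label the latest starts as

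$$t-1=i_l>i_{l+1}>\cdots>i_k,\qquad i_j\ge t-j^2 .$$

We now construct sequences $(v_i^j)_{0\le i<t}$ for $j=l,\ldots,k$ that satisfy (17) and vanish whenever $i<i_j$ or $i\in K$. For $j=l$, take $v_{t-1}^l=v$ and all earlier entries zero.

Given the sequence for $j-1$, apply Lemma 3 with time origin $i_j$, with $n=t-1-i_j$, and with the times in $\mathbb I_{[i_j,t-2]}\setminus K$ as the set $E$. Condition (13) holds because $i_j$ is a start and

$$c_{j-1}/c_j+2/j^2\le\beta .$$

The lemma provides a sequence supported on these times for which (17) holds at times $i_j+1,\ldots,t-1$. At earlier times, both sides of (17) are zero. This completes the induction, and the sequence for $j=k$ defines the disturbance.

For $j<l$, all $v_i^j$ with $i<t$ vanish, because $v_i^l=0$ for $i<t-1$. Thus $\mathcal D_t=0$, which proves the claim.

*Step 2: Adaptive choice of the measurements.* Fix $T$ and one of the at most $2^{dT}$ patterns $(K_1,\ldots,K_T)$. Let $K$ be the union of its sets. Supply the estimator with the measurements prescribed by this pattern, regardless of what the ETM would do. On data that cannot occur under the scheme, define the estimate to be zero.

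For $t\le T$, choose a point of $\mathcal C$ nearest to $\hat x_t$ by a fixed rule, and use slot 1 of its register $l$ as a guess for $v_{t-1}^l$. By (14), the guess is correct whenever $|\hat e_t|<\frac13 4^{-B_{l+1}}$.

Both the guess at time $t$ and the correctness of all earlier guesses are determined by $\mathcal D_t$. By Step 1, the guesses at any $N$ specified good times are all correct with probability $2^{-c_lN}$. We take a union bound over patterns and sets of times. The probability that some pattern produces correct guesses at $\delta T/2$ or more of its good times is at most

$$2^{dT}\,2^T\,2^{-c_l\delta T/2}\le2^{-T}.$$

By the Borel–Cantelli lemma, this almost surely happens for only finitely many $T$. Since the bound covers all patterns at once, it covers the pattern that the ETM actually chooses.

*Step 3: Counting good times.* We use the argument of Pliss [15]. On a trajectory with rate at most $r$, the actual pattern satisfies $\#K\le(r+\delta)T$ for all large $T$. Then $G(T)-\delta T\ge\delta T$.

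The sequence $G(t)-\delta t$ starts at zero and increases by at most one per step. It therefore attains a new maximum at least $\delta T$ times in $\mathbb I_{[1,T]}$. Each such time $t\ge k^2$ is good. By Step 2, for all large $T$, the guess is wrong at no fewer than $\delta T/2-k^2$ of them. ∎

**Remark 2.** The proof places no restriction on how the pattern is selected. Proposition 1 also holds if the ETM is randomized, or if it knows the state and all future disturbances.

**Theorem 2 (Failure below the critical rate).**

(a) For every $\theta\in(0,1)$, there is a scalar system (15) satisfying Assumptions 1 and 2 with the following property. For all $r\in[0,1-\theta)$ and $d\ge1$, there are $\epsilon>0$ and i.i.d. disturbances of arbitrarily small amplitude under which every scheme with buffer length $d$ and rate at most $r$, started from $x_0=\hat x_0=0$, satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T|\hat e_t|\ge\epsilon\qquad\text{almost surely.}$$

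The number $\epsilon$ does not depend on the amplitude. In particular, no such scheme is robustly stable.

(b) There is a continuous scalar system (15) satisfying Assumption 1 for which the same conclusion holds for all $r\in[0,1)$.

*Proof.* For (a), put $B_j=\lceil\theta^{-j}/j\rceil$ and consider any widths with

$$j^{16}\le c_j\le\theta^{-j}/j^5. \tag{18}$$

For all sufficiently large $j$, such widths exist, and

$$\theta(B_j+j^2c_j)\le\theta^{1-j}\Big(\frac1j+\frac1{j^3}\Big)+1\le\frac{\theta^{1-j}}{j-1}\le B_{j-1}\le\theta B_{j+1}.$$

The last inequality follows from $B_{j-1}/B_{j+1}\to\theta^2$. Thus there is $j_*$, depending only on $\theta$, for which the registers are disjoint and (16) holds. By Lemma 4, the system satisfies both assumptions.

Now choose $c_j=\lfloor\theta^{-j}/j^5\rfloor$, so that $c_{j-1}/c_j\to\theta$. Given $r$ and $d$, put $\delta=(1-r-\theta)/5$. Proposition 1 applies with one fixed, sufficiently large $l$ and every $k>l$. It gives the claim with $\epsilon=\delta\,4^{-B_{l+1}}/6$, while the amplitude bound $4^{-B_k}$ tends to zero.

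For (b), take $j_*=7$, $c_j=2^{j^2}$, $B_7=0$ and $B_{j+1}=B_j+j^2c_j$. Then $c_{j-1}/c_j\to0$, and the same argument applies with $\delta=(1-r)/5$. ∎

Above the critical rate, we use widths that shrink faster towards the more significant registers. Such a cascade works over a limited range of scales, and this range determines the gain.

**Theorem 3 (Optimality of the gain exponent).** For every $\theta\in(0,1)$, there is a scalar system (15) satisfying Assumptions 1 and 2 such that, for every $r\in[1-\theta,1)$, no scheme with finite buffer length and rate at most $r$ has a gain exponent $s>\sigma(r,\theta)$. In particular, no such scheme with a rate below one is RGES or has a power-law gain.

*Proof.* Take $B_j$ and $j_*$ from the proof of Theorem 2(a). List the rational pairs $(\rho,\bar s)$ satisfying

$$0<\rho<\theta,\qquad0<\bar s<1,\qquad\rho^{1-\bar s}>\theta$$

so that each pair occurs infinitely often. To each entry in turn, assign an interval $\mathbb I_{[l,k]}$ with $l=\lceil\bar sk\rceil<k$, lying beyond $j_*$ and all previous intervals. On this interval, put

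$$c_j=\big\lfloor\rho^{k-j}\theta^{-k}/k^5\big\rfloor .$$

Since $\rho<\theta$, the upper bound in (18) holds. Moreover, $c_j\ge(\rho^{1-\bar s}/\theta)^k/k^5-1$, so the lower bound holds if $k$ is chosen large enough. Outside the intervals, put $c_j=j^{16}$. The resulting system satisfies Assumptions 1 and 2.

Suppose that a scheme has rate at most $r$ and gain exponent $s>\sigma(r,\theta)$. Choose a rational $\bar s$ with $\sigma(r,\theta)<\bar s<\min\{s,1\}$. Then $(1-r)^{1-\bar s}>\theta$, so there is a rational $\rho<1-r\le\theta$ with $\rho^{1-\bar s}>\theta$. Put $\delta=(1-r-\rho)/5$.

On all sufficiently late intervals assigned to this pair,

$$c_{j-1}/c_j\le\rho+1/c_j\le1-r-4\delta,\qquad l<j\le k,$$

and Proposition 1 applies. Its disturbances satisfy $\Delta_t\le4^{-B_k}/(1-\lambda)\le e^{-B_k}$ for large $k$. Hence (4) implies

$$\tfrac13\,4^{-B_{l+1}}\le\exp(-B_k^s).$$

However, $B_{l+1}=O(\theta^{-\bar sk})$ and $B_k^s\ge\theta^{-sk}/k^s$. Since $s>\bar s$, this is impossible for large $k$.

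The last assertion follows because $\sigma(r,\theta)<1$, while a linear or power-law gain yields every exponent below one. ∎

## VI. Examples

### A. Example 1: Comparison with time-triggered transmission

The saving in Theorem 1 cannot in general be obtained with a schedule fixed in advance. Let $\theta\in(0,1)$ and consider

$$x_{t+1}=\tfrac13x_t+y_t+w_t,\qquad y_t=\tfrac13u_tx_t^\theta,$$

with $\mathbb X=\mathbb U=[0,1]$ and $\mathbb W=[0,1/3]$. Assumption 1 holds as in Lemma 4, and Assumption 2 holds with exponent $\theta$.

Suppose that the sets $K_t$ depend only on $t$ and have rate at most $r<1$. Let $u_t=0$ if $y_t$ is ever sent, and $u_t=1$ otherwise. Take $w\equiv0$ and $\hat x_0=0$. The trajectories from $x_0=0$ and $x_0=1$ then produce the same transmissions. Robust stability would force the second trajectory to converge to zero.

Along this trajectory, $a_t=-\log_3x_t$ is nonnegative and satisfies $a_{t+1}\le a_t+1-(1-\theta)u_ta_t$. Therefore,

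$$0\le a_T\le T-(1-\theta)\sum_{t<T}u_ta_t .$$

The times with $u_t=1$ have lower density at least $1-r$, so $a_t\to\infty$ is impossible.

Thus every fixed schedule with rate below one fails on this system, whereas event triggering succeeds at every rate above $1-\theta$. For $\theta=1/2$, the rates $3/4$, $7/8$ and $15/16$ permit all gain exponents below $1/2$, $2/3$ and $3/4$, respectively.

### B. Example 2: Consequences for ET-MHE

Theorem 1 of [8] states that, under Assumption 1, the ET-MHE with horizon $M$ is RGES for every $\alpha\ge0$ if

$$24\,\lambda_{\max}(P_2,P_1)\,\eta^M<1,$$

where $\lambda_{\max}(P_2,P_1)$ is the largest generalized eigenvalue. By Lemma 4, every cascade system meets this condition for $M\ge5$.

Apply the ET-MHE to the system of Theorem 3, with any $\alpha$ and any $M\ge5$, and fix $r<1$. The proof of Theorem 3 provides arbitrarily small i.i.d. disturbances for which the error in Proposition 1 would violate the RGES bound. Under these disturbances, the upper event rate therefore exceeds $r$ almost surely.

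The same argument applies to every other ETM and estimator in Definition 1 that retain RGES. Hence the stability theorems of [8] cannot be supplemented by a rate bound below one without further assumptions, even if the output map has a Hölder exponent arbitrarily close to one.

## VII. Conclusion

For exponentially i-IOSS systems with compact state and disturbance sets and $\theta$-Hölder output maps, the worst-case critical rate of raw measurements sent with bounded delay is $1-\theta$. For $\theta<1$ and $1-\theta<r<1$, the critical gain exponent is $1-\ln\theta/\ln(1-r)$. With continuity alone, no fixed positive fraction of the measurements can be withheld in general.

These are statements about classes of systems, and a particular plant may need far fewer measurements. The lower bounds do not cover sensors that send processed data, such as local state estimates. We have not decided the endpoint cases $r=1-\theta$ and $s=\sigma(r,\theta)$. It also remains open whether a computationally tractable ETM, combined with a moving horizon estimator, can approach these limits.

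## REFERENCES

[1] P. Almeida, D. Napp, and R. Pinto, "A new class of superregular matrices and MDP convolutional codes," *Linear Algebra Appl.*, vol. 439, 2013.

[2] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033.

[3] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[4] H. Gluesing-Luerssen, J. Rosenthal, and R. Smarandache, "Strongly-MDS convolutional codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] Y. Gutman and A. Śpiewak, "Metric mean dimension and analog compression," arXiv:1812.00458.

[6] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969.

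[7] I. Krauss, V. G. Lopez, and M. A. Müller, "Event-triggered moving horizon estimation for nonlinear systems," in *Proc. IEEE Conf. Decision and Control*, 2024.

[8] I. Krauss, V. G. Lopez, and M. A. Müller, "Robust stability of event-triggered nonlinear moving horizon estimation," arXiv:2510.04814.

[9] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based nonlinear detectability for discrete-time systems," *IEEE Trans. Autom. Control*, 2025.

[10] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[11] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[12] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[13] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Event-triggered observer design for linear systems," arXiv:2109.10576.

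[14] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Decentralized event-triggered estimation of nonlinear systems," arXiv:2210.03368.

[15] V. A. Pliss, "On a conjecture of Smale," *Differ. Uravn.*, vol. 8, 1972.

[16] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[17] J. Sijs, B. Noack, and U. D. Hanebeck, "Event-based state estimation with negative information," in *Proc. Int. Conf. Information Fusion*, 2013.

[18] J. Spencer, "Randomization, derandomization and antirandomization: Three games," *Theor. Comput. Sci.*, vol. 131, 1994.
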